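\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[sc]{titlesec}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\DLD}{\mathcal{D}_{\mathrm{LD}}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Sh}{\widehat S_r}
\newcommand{\Sc}{\check S_r}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\minimise}{minimise}

\title{Optimal Low-rank Preconditioners:\\ From the Bregman Divergence to the Conjugate Gradient Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

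\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider preconditioners obtained by adding a matrix of rank $r$ to a fixed positive definite matrix. Bock and Andersen showed that a scaled truncated singular value decomposition (SVD) minimises the Bregman log determinant divergence in this class. We solve the same problem with the divergence restricted to block Krylov subspaces of any block size. Their theorem is the case of full block size. For one right-hand side the minimiser is different: it divides the number of distinct eigenvalues by $r+1$, whereas truncation subtracts $r$. We then find the preconditioner that exactly minimises the worst-case conjugate gradient error after $k$ steps, also among indefinite corrections. It is described by an alternating polynomial, which we compute from the $n$ eigenvalues in $O(nk^3)$ operations. If the best preconditioner needs $k$ steps, we determine exactly how many the truncated SVD can need; the number is of order $rk\log k$. Finally, one preconditioner of rank $r$ is within a factor $8$ of the optimal iteration count for all tolerances up to $1/2$ at once. All results are in exact arithmetic.
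\end{abstract}

\section{Introduction}

We are concerned with solving
\begin{equation}\label{eq:system}
Sx=b,\qquad S=A+B\in\mathbb{C}^{n\times n},
\end{equation}
by the preconditioned conjugate gradient method (PCG). Here $A=QQ^*$ is positive definite and, unless we say otherwise, $B$ is positive semidefinite of rank $m$. With $G=Q^{-1}BQ^{-*}$ we have $S=Q(I+G)Q^*$. For $1\le r<n$, the candidate preconditioners are
\[
\Fc_r=\{Q(I+X)Q^* : X\succeq0,\ \rank X\le r\}.
\]
Let $G_r$ be a rank $r$ truncated SVD of $G$. The main theorem of Bock and Andersen \cite[Theorem 1]{BA} states that, for $r<m$,
\[
\Sh=Q(I+G_r)Q^*
\]
minimises the log determinant divergence $\DLD(P,S)$ over $P\in\Fc_r$, and that $\Sh^{-1}S$ has the eigenvalues $1+\lambda_{r+1}(G),\dots,1+\lambda_m(G)$ and $1$. Hence PCG terminates within $m-r+1$ steps.

The divergence charges for every copy of an eigenvalue, but a run of PCG meets only one copy. We show that this difference changes the optimal design. The same class $\Fc_r$ contains an explicit preconditioner $\Sc$ with which PCG terminates within
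\[
\lfloor m/(r+1)\rfloor+1
\]
steps, and it is possible to optimise the PCG error itself over the whole class.

Section \ref{sec:spectral} describes the attainable spectra and gives a small example. In Section \ref{sec:bregman} we minimise the divergence restricted to block Krylov subspaces. Theorem \ref{thm:bregman} contains the theorem of \cite{BA} at one extreme and yields $\Sc$ at the other. Our main result, Theorem \ref{thm:pcg} in Section \ref{sec:pcg}, gives the exact minimiser of the worst-case PCG error for each iteration budget. Section \ref{sec:compare} measures $\Sh$ and $\Sc$ against this optimum, with bounds that are attained (Theorem \ref{thm:price}), and constructs a preconditioner that is nearly optimal for all tolerances up to $1/2$ (Theorem \ref{thm:universal}). We conclude in Section \ref{sec:summary}.

\subsection{Related Work}

Bock and Andersen extended their theorem to indefinite $B$ and $X$ in \cite{BA2} and related the divergence to Kaporin's condition number in \cite{BA3}. In Bayesian inverse problems, spectral truncation is known to be optimal for a family of spectral loss functions \cite{Spantini}, also in Hilbert spaces \cite{CarereLie}. Greif and Varah \cite{GV} minimise the condition number over low-rank modifications. These objectives are surrogates for the error of PCG.

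The closest work on the error itself that we know of is by Diouane, G\"urol, Mouhtal and Orban \cite{DGMO}. They move a subset of the eigenvalues to one cluster, leave the others unchanged, and place the cluster so as to minimise the error at a fixed iteration. We optimise over all corrections of a given rank, which may move every eigenvalue, and we take the worst case over initial errors.

Farrell \cite{Farrell} proved that a rank $r$ perturbation multiplies the number of distinct eigenvalues of a diagonalisable matrix by at most $r+1$. Read backwards, this shows that the factor $r+1$ above cannot be improved. Block conjugate gradient methods achieve a similar reduction in the number of steps by using several products with $S$ per step \cite{OLeary}; Chen, Huber, Lin and Zaid \cite{CHLZ} compare them with Nystr\"om preconditioning. Here each step uses one product.

Several of our tools are classical. The restriction of the divergence to a subspace comes from \cite{KSD} and is used in \cite[Section 4]{BA}. Lemma \ref{lem:spectra} is the known converse of Weyl's inequalities \cite{Thompson,WZ}, and its rank one step is L\"owner's formula (see \cite{GE}). For a fixed spectrum, the worst-case error and its expression through Lagrange interpolation are due to Greenbaum \cite{Greenbaum}. Section \ref{sec:pcg} adapts the ideas of Chebyshev alternation and Remez exchange to a spectrum that is itself a variable; see \cite{FNR} for equioscillation in related nonlinear minimax problems.

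\subsection{Notation \& Preliminaries}

Eigenvalues are listed in nonincreasing order. We write $s_i=1+\lambda_i(G)$ for the eigenvalues of $A^{-1}S$, and set $s_i=1$ for $i>n$. The eigenvalues of $P^{-1}S$ are denoted by $\theta_1\ge\dots\ge\theta_n$.

\begin{definition}
For positive definite $P$ and $S$ of order $n$,
\[
\DLD(P,S)=\trace(PS^{-1})-\log\det(PS^{-1})-n=\sum_{i=1}^n f(\theta_i),\qquad f(t)=\frac1t+\log t-1 .
\]
\end{definition}
The function $f$ is nonnegative, vanishes at $1$ and increases on $[1,\infty)$.

\begin{definition}
Let $x_k$ be the $k$th PCG iterate for \eqref{eq:system} with preconditioner $P$, and let $\|y\|_S^2=y^*Sy$. The worst-case error and iteration count are
\[
E_k(P)=\max_{x_0\ne x}\frac{\|x-x_k\|_S}{\|x-x_0\|_S},\qquad N(P,\epsilon)=\min\{k:E_k(P)\le\epsilon\}.
\]
\end{definition}
Let $\Pi_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. By \cite{Greenbaum}, the usual polynomial bound is attained for each $k$:
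\begin{equation}\label{eq:greenbaum}
E_k(P)=\min_{p\in\Pi_k}\max_{1\le i\le n}|p(\theta_i)|.
\end{equation}
To cover indefinite corrections, we let $\Fc_{\alpha,\beta}$ be the set of positive definite matrices $Q(I+X)Q^*$ for which $X$ has at most $\alpha$ positive and at most $\beta$ negative eigenvalues. Thus $\Fc_r=\Fc_{r,0}$.

\section{Attainable Spectra}\label{sec:spectral}

We first recall which spectra a low-rank correction can produce. We include a proof because it gives formulas for the preconditioners used later.

\begin{lemma}\label{lem:spectra}
Let $A$ and $S$ be positive definite, with no sign condition on $B$. Numbers $\theta_1\ge\dots\ge\theta_n>0$ are the eigenvalues of $P^{-1}S$ for some $P\in\Fc_{\alpha,\beta}$ if and only if
\begin{equation}\label{eq:interlace}
s_{i+\alpha}\le\theta_i\le s_{i-\beta},\qquad i=1,\dots,n,
\end{equation}
where inequalities with an index outside $\{1,\dots,n\}$ are omitted.
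\end{lemma}

\begin{proof}
Write $I+G=U\Sigma U^*$ with $U$ unitary and $\Sigma=\diag(s_1,\dots,s_n)$, and substitute
\[
X=U\Sigma^{1/2}Y\Sigma^{1/2}U^*.
\]
Then $X$ and $Y$ have the same inertia, and $\Sigma^{-1}+Y$ is congruent to $P$ and similar to $S^{-1}P$. Necessity follows from Weyl's inequalities.

For sufficiency, first let $\beta=0$. If $\alpha=0$, take $Y=0$. Otherwise split the indices into residue classes modulo $\alpha$. Within one class, list the numbers $1/s_i$ as $h_1,\dots,h_q$ and the numbers $1/\theta_i$ as $g_1,\dots,g_q$. By \eqref{eq:interlace},
\[
h_1\le g_1\le h_2\le\dots\le h_q\le g_q .
\]
We seek a real vector $v$ such that $\diag(h)+vv^\top$ has eigenvalues $g_1,\dots,g_q$. If two neighbours in the chain coincide, delete both and set to zero the entry of $v$ belonging to the deleted $h_i$. We may therefore assume that all inequalities are strict. Put
\begin{equation}\label{eq:lowner}
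v_i^2=(g_i-h_i)\prod_{l\ne i}\frac{g_l-h_i}{h_l-h_i}>0 .
\end{equation}
The characteristic polynomial $\prod_l(h_l-t)\,\big(1+\sum_i v_i^2/(h_i-t)\big)$ agrees with $\prod_l(g_l-t)$ at each $h_i$ and has the same leading coefficient, so the two are equal. The sum of the rank one terms over the classes is the required $Y$.

For general $\beta$, put $\mu_i=\min(s_i,\theta_i)$. Then $s_{i+\alpha}\le\mu_i\le s_i$ and $\theta_{i+\beta}\le\mu_i\le\theta_i$ whenever the indices are in range. By the first case there are $Y_1,Y_2\succeq0$, of ranks at most $\alpha$ and $\beta$, such that $\Sigma^{-1}+Y_1$ and $\diag(1/\theta_i)+Y_2$ both have eigenvalues $1/\mu_i$. Thus $\Sigma^{-1}+Y_1=V(\diag(1/\theta_i)+Y_2)V^*$ for a unitary $V$, and we take $Y=Y_1-VY_2V^*$.
\end{proof}

For $B\succeq0$ and the class $\Fc_r$, the relevant intervals are
\[
J_i=[s_{i+r},s_i],\qquad i=1,\dots,n.
\]
Every selection of one point from each $J_i$ is an attainable spectrum. Indeed, both endpoints are nonincreasing in $i$, so the selection remains a selection after sorting. Truncation selects every left endpoint. One can instead let several intervals share a point.

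As an example, take $A=I$, $B=\diag(3,2,1,0)$ and $r=1$. Truncation gives the preconditioner $\diag(4,1,1,1)$ and the eigenvalues $3,2,1,1$. Formula \eqref{eq:lowner} shows that
\[
P=I+yy^\top,\qquad y=\big(1,0,\sqrt{2/3},0\big)^\top,
\]
gives the eigenvalues $3,3,1,1$. The divergence rises from $f(3)+f(2)$ to $2f(3)$ and the condition number is unchanged, yet PCG terminates in two steps instead of three.

\section{Preconditioners via Restricted Bregman Projections}\label{sec:bregman}

In this section we measure the divergence on the subspace in which the iteration takes place. For a nonzero block $R\in\mathbb{C}^{n\times w}$ of initial residuals, all search directions of block PCG lie in
\[
\mathcal K(P,R)=\sum_{j\ge0}\range\big((P^{-1}S)^jP^{-1}R\big).
\]
Let the columns of $Z$ be a basis of this space, and define
\[
\DLD^{(w)}(P,S)=\max_{0\ne R\in\mathbb{C}^{n\times w}}\DLD(Z^*PZ,Z^*SZ).
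\]
The choice of basis is immaterial because the divergence is invariant under congruence. Ordinary PCG corresponds to $w=1$.

\begin{lemma}\label{lem:restricted}
If $n_\theta$ is the multiplicity of the eigenvalue $\theta$ of $P^{-1}S$, then
\[
\DLD^{(w)}(P,S)=\sum_{\theta\ \mathrm{distinct}}\min(w,n_\theta)f(\theta).
\]
In particular, $\DLD^{(n)}=\DLD$.
\end{lemma}

\begin{proof}
The matrix $P^{-1}S$ is diagonalisable, and its spectral projectors are polynomials in it. Hence $\mathcal K(P,R)$ is the direct sum of the projections of $\range(P^{-1}R)$ onto the eigenspaces. Their dimensions satisfy $d_\theta\le\min(w,n_\theta)$, and some $R$ gives equality for all $\theta$. By invariance, $P^{-1}SZ=ZH$ for a matrix $H$ that has each $\theta$ as an eigenvalue $d_\theta$ times. Since $H=(Z^*PZ)^{-1}Z^*SZ$, the restricted divergence equals $\sum_\theta d_\theta f(\theta)$.
\end{proof}

We are led to the problem
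\begin{equation}\label{eq:problem}
\minimise_{P\in\Fc_r}\quad\DLD^{(w)}(P,S).
\end{equation}
Call a partition of $\{1,\dots,n\}$ into blocks of consecutive integers \emph{admissible} if every block $\{i,\dots,j\}$ satisfies $s_j\ge s_{i+r}$. The \emph{value} of the block is $s_{i+r}$, which lies in each of $J_i,\dots,J_j$. Lemma \ref{lem:spectra} therefore provides a preconditioner in $\Fc_r$ that assigns to each index the value of its block.

The \emph{greedy} partition makes each block in turn as long as possible, as in the standard algorithm for piercing intervals. Its blocks start at $i_1<i_2<\cdots$ and have values $\tau_1>\tau_2>\cdots$, where
\begin{equation}\label{eq:greedy}
i_1=1,\qquad\tau_l=s_{i_l+r},\qquad i_{l+1}=1+\max\{j\le n:s_j\ge\tau_l\}.
\end{equation}
The recursion stops when $i_{l+1}=n+1$. We denote the associated preconditioner by $\Sc$.

\begin{theorem}\label{thm:bregman}
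For $1\le w\le n$, the optimal value of \eqref{eq:problem} is the minimum of
\begin{equation}\label{eq:cost}
\sum_{\textnormal{blocks }\{i,\dots,j\}}\min(w,j-i+1)\,f(s_{i+r})
\end{equation}
over admissible partitions, and the preconditioner associated with a minimising partition is optimal. Furthermore:
\begin{enumerate}
\item[(a)] For $w=n$, the partition into singletons is optimal and $\Sh$ is a minimiser.
\item[(b)] For $w=1$, $\Sc$ is a minimiser, and
\begin{equation}\label{eq:gain}
\DLD^{(1)}(\Sc,S)\le\sum_{l\ge1}f(s_{l(r+1)})\le f(s_{r+1})+\frac{\DLD(\Sh,S)}{r+1}.
\end{equation}
\item[(c)] $\Sc$ minimises the number of distinct eigenvalues of $P^{-1}S$ over $\Fc_r$. These eigenvalues lie in $[1,s_{r+1}]$, and there are at most $\lfloor m/(r+1)\rfloor+1$ of them.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P\in\Fc_r$ and group equal eigenvalues of $P^{-1}S$ into blocks. Consider a block $\{i,\dots,j\}$ with eigenvalue $\theta$. If $i+r\le n$, Lemma \ref{lem:spectra} gives $1\le s_{i+r}\le\theta\le s_j$. If $i+r>n$, then $s_{i+r}=1$. In both cases $s_j\ge s_{i+r}$ and $f(\theta)\ge f(s_{i+r})$. So the partition is admissible, and by Lemma \ref{lem:restricted} its cost \eqref{eq:cost} is at most $\DLD^{(w)}(P,S)$. Conversely, the preconditioner associated with an admissible partition has objective at most \eqref{eq:cost}, since $\min(w,\cdot)$ is subadditive. This proves the first assertion.

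For $w=n$, every cost \eqref{eq:cost} is at least $\sum_{i=1}^nf(s_{i+r})$. This is the cost of the singletons and equals $\DLD(\Sh,S)$, which proves (a).

The largest admissible end of a block is a nondecreasing function of its start. By induction, the first $l$ blocks of any admissible partition cover no more indices than the first $l$ greedy blocks. Hence any admissible partition has at least as many blocks as the greedy one, and its $l$th value is at least $\tau_l$. This proves the optimality statements in (b) and (c).

Every greedy block but the last has at least $r+1$ elements, so
\begin{equation}\label{eq:tau}
1\le\tau_l\le s_{l(r+1)} .
\end{equation}
In particular, $\tau_l>1$ implies $l(r+1)\le m$. This completes (c) and gives the first inequality in \eqref{eq:gain}. For the second, bound each term with $l\ge2$ by the mean of $f(s_i)$ over $(l-1)(r+1)<i\le l(r+1)$.
\end{proof}

Part (a) is the theorem of \cite{BA}. If $r<m$ and the nonzero eigenvalues of $G$ are simple, then $\DLD^{(1)}(\Sh,S)=\DLD(\Sh,S)$. Thus, apart from one term, \eqref{eq:gain} improves on truncation by a factor of $r+1$. The consequence for PCG is as follows.

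\begin{corollary}\label{cor:rate}
For $0<\epsilon<1$ and every integer $l\ge0$,
\[
N(\Sc,\epsilon)\le l+\Big\lceil\tfrac12\sqrt{s_{(l+1)(r+1)}}\,\log(2/\epsilon)\Big\rceil,\qquad N(\Sc,0)\le\Big\lfloor\frac{m}{r+1}\Big\rfloor+1 .
\]
Truncation, in contrast, saves at most $r$ steps: $N(\Sh,\epsilon)\ge N(A,\epsilon)-r$.
\end{corollary}

\begin{proof}
The second bound follows from Theorem \ref{thm:bregman}(c). For the first we may assume there are more than $l$ greedy blocks. The polynomial $\prod_{j\le l}(1-t/\tau_j)$ vanishes at $\tau_1,\dots,\tau_l$ and has modulus at most one at the other eigenvalues, which lie in $[1,s_{(l+1)(r+1)}]$ by \eqref{eq:tau}. Multiply it by the usual scaled Chebyshev polynomial for this interval and use \eqref{eq:greenbaum}. For the last claim, multiply an optimal polynomial for $\Sh$ by $\prod_{i\le r}(1-t/s_i)$.
\end{proof}

We close with a comment on cost. Lemma \ref{lem:spectra} delivers $X$ in factored form with $r$ columns. By the Woodbury identity, $\Sc^{-1}$ is applied with one solve with each of $Q$ and $Q^*$ and $O(nr)$ further operations, just like $\Sh^{-1}$. Its construction is more expensive, since it uses an eigendecomposition of $G$ rather than $r$ eigenpairs.

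\section{Low-rank Corrections as Minimisers of the PCG Error}\label{sec:pcg}

We now replace the divergence by the error itself:
\begin{equation}\label{eq:pcgproblem}
\minimise_{P\in\Fc_{\alpha,\beta}}\quad E_k(P).
\end{equation}
By \eqref{eq:greenbaum} and Lemma \ref{lem:spectra}, we need a polynomial that is small at \emph{some} point of each of $n$ intervals. This condition is not convex. We show that the problem nevertheless has an alternation theorem with an efficient constructive proof.

\subsection{Alternation on Intervals}

Fix a nonempty family of at most $n$ compact intervals in $(0,\infty)$, called \emph{windows}. A window may be a single point. Let $\nu$ be the least size of a set that meets every window.

Call a real polynomial $u$ of degree $d\ge1$ \emph{oscillating} if $(-1)^ju(t_j)\ge1$ at some points $0<t_0<\dots<t_d$. Such a polynomial takes each value in $(-1,1)$ exactly once in each $(t_j,t_{j+1})$, and nowhere else. Consequently $\{t\in\mathbb R:|u(t)|\ge1\}$ consists of $d+1$ closed intervals with endpoints $\xi_j\le t_j\le\eta_j$, where
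\[
-\infty=\xi_0<\eta_0<\xi_1\le\eta_1<\dots<\xi_d<\eta_d=\infty .
\]
We call these intervals the \emph{lobes} of $u$. On lobe $j$ we have $(-1)^ju\ge1$. The $2d$ finite endpoints are zeros of $u^2-1$, and $\xi_j=\eta_j$ gives a double zero, so they account for all its zeros. The interiors of the lobes are therefore the components of $\{|u|>1\}$, when nonempty.

\begin{definition}
A lobe is \emph{tight} if it contains a window but its interior contains none.
\end{definition}

\begin{proposition}\label{prop:alternation}
For each $1\le k<\nu$ there is an oscillating polynomial $u_k$ of degree $k$ all of whose lobes are tight. Given the windows in sorted order, $u_1,\dots,u_k$ can be computed with $O(nk^3)$ arithmetic operations and comparisons in total.
\end{proposition}

\begin{proof}
\emph{States.} Remove duplicates and discard each window that contains another. This changes neither $\nu$ nor tightness. The remaining windows are $[a_i,b_i]$, $i=1,\dots,M$, with both $a_i$ and $b_i$ strictly increasing. We say that a lobe with endpoints $\xi,\eta$ is in state
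\begin{align*}
\sL_i&\quad\text{if }\xi=a_i\text{ and }b_i<\eta\le b_{i+1},\\
\sR_i&\quad\text{if }\eta=b_i\text{ and }a_{i-1}<\xi\le a_i,
\end{align*}
where the conditions involving $a_0$ and $b_{M+1}$ are omitted. A lobe in either state contains $[a_i,b_i]$ and is tight. Its \emph{pin} is $a_i$ in state $\sL_i$ and $b_i$ in state $\sR_i$.

Since $\nu\ge2$, we have $b_1<a_M$. Let $u_1$ be linear with $u_1(b_1)=1$ and $u_1(a_M)=-1$. Its lobes are in states $\sR_1$ and $\sL_M$.

\smallskip
\emph{A monotone deformation.} Let $2\le d<\nu$, and suppose each lobe of $u_{d-1}$ is in one of the states. We deform $u_{d-1}$ into $u_d$. Throughout, the current polynomial $u$ is either $u_{d-1}$ or is oscillating of degree $d$ with $\xi_d>a_M$, and its lobes $0,\dots,d-1$ are in states with pins $t_0<\dots<t_{d-1}$. Put $t_d=\infty$ and
\[
u^\gamma=u+\gamma\omega,\qquad\omega(t)=\prod_{j=0}^{d-1}(t_j-t),\qquad\gamma\ge0 .
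\]
For $\gamma>0$ we have $u^\gamma(t_j)=(-1)^j$ for $j<d$, and the coefficient of $t^d$ has sign $(-1)^d$. So $u^\gamma$ is oscillating of degree $d$, and
\[
t_j\le\eta_j<\xi_{j+1}\le t_{j+1},\qquad 0\le j<d.
\]
The endpoints are the ordered zeros of $(u^\gamma)^2-1$, so they are continuous in $\gamma\ge0$. If $u=u_{d-1}$, this holds with $\eta_{d-1}=\xi_d=+\infty$ at $\gamma=0$: two zeros escape to infinity as $\gamma\downarrow0$, and all zeros are at least $t_0$.

For $t\in(t_j,t_{j+1})$, the sign of $\omega(t)$ is $(-1)^{j+1}$, so $(-1)^ju^\gamma(t)$ decreases to $-\infty$ as $\gamma$ grows. Hence
\begin{equation}\label{eq:monotone}
\eta_j\text{ and }\xi_{j+1}\text{ are nonincreasing in }\gamma\text{ and tend to }t_j\text{ as }\gamma\to\infty.
\end{equation}
Each pin is a zero of $(u^\gamma)^2-1$ and so remains an endpoint of its lobe. In state $\sR_i$, \eqref{eq:monotone} keeps $\eta_j$ at the pin. In state $\sL_i$, the pin equals $\xi_j$ as long as $\eta_j>b_i$, and by continuity also when $\eta_j$ first reaches $b_i$. The states and the inequality $\xi_d>a_M$ therefore persist until the first of the following events:
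\begin{enumerate}
\item[(i)] For a lobe $j$ in state $\sR_i$ with $i\ge2$, $\xi_j$ reaches $a_{i-1}$. The lobe enters state $\sL_{i-1}$.
\item[(ii)] For a lobe $j$ in state $\sL_i$, $\eta_j$ reaches $b_i$. The lobe enters state $\sR_i$.
\item[(iii)] $\xi_d$ reaches $a_M$. Lobe $d$ enters state $\sL_M$.
\end{enumerate}
At that moment we replace $u$ by $u^\gamma$ and carry out all changes of state that occur. If (iii) is among them, all $d+1$ lobes are in states and we set $u_d=u$. Otherwise we repeat the deformation with the new pins. Lobe $0$ stays in state $\sR_1$ throughout.

\smallskip
\emph{Termination.} Suppose that no event occurs for any $\gamma>0$. Then no window ever lies in the interior of a lobe, so for every $\gamma$ each window contains a point where $|u+\gamma\omega|\le1$. Dividing by $\gamma$ and using compactness, we find that each window contains a zero of $\omega$. This contradicts $d<\nu$, so there is always a next event. Over the entire construction, each lobe moves only forwards through the list
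\[
\sL_M,\ \sR_M,\ \sL_{M-1},\ \sR_{M-1},\ \dots,\ \sL_1,\ \sR_1 .
\]
Hence $u_k$ is reached after at most $2M(k+1)$ events.

\smallskip
\emph{Cost.} With the pins held fixed, each event time solves a linear equation in $\gamma$ with nonzero slope. By \eqref{eq:monotone}, event (i) has a finite time exactly when $a_{i-1}>t_{j-1}$, and the equation is $u^\gamma(a_{i-1})=(-1)^j$. Event (iii) has a finite time exactly when $a_M>t_{d-1}$, and the equation is $u^\gamma(a_M)=(-1)^d$. For event (ii) with $a_i<b_i$, it is $u^\gamma(b_i)=(-1)^j$. For event (ii) with $a_i=b_i$, it is $(u^\gamma)'(t_j)=0$. Indeed, $(-1)^j(u^\gamma)'(t_j)$ is positive while $\eta_j>t_j$, has the negative slope $(-1)^j\omega'(t_j)$ in $\gamma$, and vanishes when $\xi_j=\eta_j$. Forming $\omega$ and solving these at most $d+1$ equations takes $O(k^2)$ operations per event.
\end{proof}

\subsection{The Optimal Preconditioner}

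Let $A$ and $S$ be positive definite, with no sign condition on $B$, and let $\alpha+\beta<n$. We take as windows the intervals in \eqref{eq:interlace}, cut down to $[s_{n-\beta},s_{\alpha+1}]$:
\begin{equation}\label{eq:windows}
W_i=\big[s_{\min(i+\alpha,\,n-\beta)},\ s_{\max(i-\beta,\,\alpha+1)}\big],\qquad i=1,\dots,n.
\end{equation}
Their endpoints are nonincreasing in $i$. As before, Lemma \ref{lem:spectra} shows that every selection of one point from each $W_i$ is the spectrum of $P^{-1}S$ for some $P\in\Fc_{\alpha,\beta}$.

For $1\le k<\nu$, let $p_k=u_k/u_k(0)$ with $u_k$ from Proposition \ref{prop:alternation}. For $k\ge\nu$, let $p_k(t)=\prod_z(1-t/z)$, where $z$ runs over a set of $\nu$ points meeting every window. For distinct positive $t_0,\dots,t_k$, write
\[
\Lambda(t_0,\dots,t_k)=\sum_{j=0}^k\prod_{l\ne j}\frac{t_l}{|t_l-t_j|}.
\]

\begin{theorem}\label{thm:pcg}
The optimal value $e_k$ of \eqref{eq:pcgproblem} is zero for $k\ge\nu$. For $1\le k<\nu$, it is given by
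\begin{equation}\label{eq:value}
\frac1{e_k}=u_k(0)=\min_{W^0,\dots,W^k}\ \max_{t_j\in W^j}\ \Lambda(t_0,\dots,t_k),
\end{equation}
where the minimum is over all choices of $k+1$ pairwise disjoint windows from \eqref{eq:windows}. In both cases a minimiser is obtained by selecting in each $W_i$ a point where $|p_k|\le e_k$ and applying Lemma \ref{lem:spectra}. The point can be taken to be an endpoint of $W_i$ or a zero of $p_k$. Given $s_1,\dots,s_n$, both $e_k$ and $p_k$ can be computed in $O(nk^3)$ operations.
\end{theorem}

\begin{proof}
The greedy algorithm finds $\nu$ and a smallest set meeting all windows in $O(n)$ operations. This settles the case $k\ge\nu$. Let $k<\nu$ and $u=u_k$.

Since all lobes are tight, each window contains a point where $|u|\le1$. If neither endpoint is such a point, the endpoints lie in different lobes and the window contains a zero of $u$. By \eqref{eq:greenbaum}, the resulting preconditioner satisfies $E_k(P)\le1/u(0)$.

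For the lower bound, let $0<t_0<\dots<t_k$. Lagrange interpolation gives, for every polynomial $q$ of degree at most $k$,
\[
q(0)=\sum_{j=0}^k(-1)^jq(t_j)\prod_{l\ne j}\frac{t_l}{|t_l-t_j|}.
\]
It follows that
\begin{align}
|q(0)|&\le\Lambda(t_0,\dots,t_k)\max_j|q(t_j)|,\label{eq:lag1}\\
u(0)&\ge\Lambda(t_0,\dots,t_k)\quad\text{if $t_j$ lies in lobe $j$ for every $j$.}\label{eq:lag2}
\end{align}
Now let $P\in\Fc_{\alpha,\beta}$ be arbitrary, and let $\bar\theta_i$ be the point of $[s_{n-\beta},s_{\alpha+1}]$ nearest to $\theta_i$. By \eqref{eq:interlace}, $\bar\theta_i\in W_i$, so each lobe contains some $\bar\theta_i$. The two outer lobes contain windows and hence contain $(-\infty,s_{n-\beta}]$ and $[s_{\alpha+1},\infty)$, respectively. A lobe that contains $\bar\theta_i$ therefore also contains $\theta_i$. Choose an eigenvalue $t_j$ of $P^{-1}S$ in each lobe. By \eqref{eq:lag1} and \eqref{eq:lag2}, every $q\in\Pi_k$ has $\max_j|q(t_j)|\ge1/u(0)$. Thus $e_k=1/u(0)$.

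Finally, any $k+1$ disjoint windows contain points where $|u|\le1$, and at these points $\Lambda\ge u(0)$ by \eqref{eq:lag1}. If one window is taken from each lobe, then $\Lambda\le u(0)$ for all choices of points by \eqref{eq:lag2}. This proves \eqref{eq:value}. The cost follows from Proposition \ref{prop:alternation}.
\end{proof}

The case $(\alpha,\beta)=(r,0)$ is the class studied in \cite{BA}. The best of the $r+1$ cases with $\alpha+\beta=r$ is optimal among \emph{all} positive definite $P$ with $\rank(P-A)\le r$. This covers the indefinite corrections of \cite{BA2}.

\section{Design Without a Prescribed Tolerance}\label{sec:compare}

The minimiser in Theorem \ref{thm:pcg} depends on $k$, whereas $\Sh$ and $\Sc$ do not. We now compare such fixed choices with the optimal iteration count
\[
N^\star(\epsilon)=\min_{P\in\Fc_r}N(P,\epsilon)=\min\{k:e_k\le\epsilon\}.
\]

\subsection{Sharp Bounds for the Bregman Minimisers}

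We assume here that $B\succeq0$ and $m<n$, so that $s_n=1$. Under this hypothesis $\Sh$ minimises the condition number as well as the divergence \cite[Theorem 2]{BA}. For an integer $\rho\ge1$, define
\begin{equation}\label{eq:F}
F_\rho(1)=1,\qquad F_\rho(j+1)=\Big\lceil\frac{j+1}{j}\big(F_\rho(j)+\rho\big)\Big\rceil .
\end{equation}
The difference $F_\rho(j+1)/(j+1)-F_\rho(j)/j$ lies between $\rho/j$ and $(\rho+1)/j$. With $H_j=1+\frac12+\dots+\frac1j$, we obtain
\[
k(1+\rho H_{k-1})\le F_\rho(k)\le k\big(1+(\rho+1)H_{k-1}\big).
\]
So $F_\rho(k)$ is of order $\rho k\log k$ for $k\ge2$. The next lemma shows that this degree suffices to insert $\rho$ new zeros into each gap between the zeros of a residual polynomial.

\begin{lemma}\label{lem:insert}
Let $p(t)=\prod_{l=1}^k(1-t/z_l)$ with $0<z_1<\dots<z_k$. Let $\mathcal B$ consist of at most $\rho$ points from each interval $(z_l,z_{l+1})$, $1\le l<k$. There is a $q\in\Pi_{F_\rho(k)}$ that vanishes on $\mathcal B$ and satisfies $|q(t)|\le|p(t)|$ whenever $t>0$ and $|p(t)|\le1$.
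\end{lemma}

\begin{proof}
Put $T_j=F_\rho(j)+\rho$, $c_1=1$ and $c_{j+1}=\lceil T_j/j\rceil$. By \eqref{eq:F}, $T_j=\sum_{l\le j}(c_l+\rho)$. Since $c_{j+1}+\rho\ge T_j/j$, the averages $T_j/j$ are nondecreasing, and so is the sequence $c_j$. Define
\[
q(t)=\prod_{l=1}^k(1-t/z_l)^{c_l}\prod_{z\in\mathcal B}(1-t/z).
\]
Its degree is at most $T_k-\rho=F_\rho(k)$, and it vanishes wherever $p$ does.

Fix $t>0$ with $0<|p(t)|\le1$, and put $y_l=\log|1-t/z_l|$. We have $y_l>0$ exactly when $z_l<t/2$. Let $j$ be the number of such indices. Then $y_1\ge\dots\ge y_j>0$, and $j<k$ because $\sum_ly_l\le0$. For $z>z_l$ we have $|1-t/z|\le\max(1,|1-t/z_l|)$. Hence
\[
\log|q(t)|\le\sum_{l\le j}(c_l+\rho)y_l+\sum_{l>j}c_ly_l .
\]
If $j\ge1$, Chebyshev's sum inequality for oppositely ordered sequences bounds the first sum by $(T_j/j)\sum_{l\le j}y_l\le c_{j+1}\sum_{l\le j}y_l$. In the second sum, $y_l\le0$ and $c_l\ge c_{j+1}$. Therefore
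\[
\log|q(t)|\le c_{j+1}\log|p(t)|\le\log|p(t)|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:price}
Let $m<n$, $0<\epsilon<1$ and $k=N^\star(\epsilon)$. Then
\begin{equation}\label{eq:price}
N(\Sh,\epsilon)\le F_r(k),\qquad N(\Sc,\epsilon)\le F_1(k).
\end{equation}
For every $r\ge1$, $k\ge2$ and $0<\epsilon<1$, each of the two bounds holds with equality for some system with $A=I$, diagonal $B$ and $N^\star(\epsilon)=k$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $p=p_k$ be the polynomial of Theorem \ref{thm:pcg} for $(\alpha,\beta)=(r,0)$. Since $k\le\nu$, it has $k$ distinct positive zeros $z_1<\dots<z_k$. We have $|p|\le\epsilon$ somewhere on each $W_i\subseteq J_i$, and in particular on $W_1=\{s_{r+1}\}$ and $W_n=\{1\}$.

The spectra belonging to $\Sh$ and $\Sc$ both lie in $[1,s_{r+1}]$ and consist of numbers $s_i$. Since $|p|$ decreases to the left of $z_1$ and increases to the right of $z_k$, any of their points with $|p|>\epsilon$ lies in a gap $(z_j,z_{j+1})$. On such a gap $\log|p|$ is concave, so the part where $|p|>\epsilon$ is an interval. This interval contains no $J_i$, and so contains at most $r$ of the numbers $s_i$. It contains at most one of the numbers $\tau_l$, because $J_{i_{l+1}}\subseteq[\tau_{l+1},\tau_l]$ by \eqref{eq:greedy}. Lemma \ref{lem:insert}, with $\rho=r$ and with $\rho=1$, now gives \eqref{eq:price}.

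\smallskip
\emph{Sets that force zeros.} Fix $\rho\ge1$ and put $F=F_\rho(k)$. Say that a finite set $\Theta\subset[1,\infty)$ \emph{forces $T$ zeros} if there is an $L>0$ such that every $q\in\Pi_F$ with $|q|\le\epsilon$ on $\Theta$ has at least $T$ complex zeros of modulus at most $L$, counted with multiplicity. The set $\{1\}$ forces one zero, since $|q(1)|\le\epsilon$ implies $|1-1/\zeta|\le\epsilon^{1/F}$ for some zero $\zeta$.

For $j\ge1$ and $z\ge1$, define the cluster
\[
C_j(z)=\{z(1+i\delta/F):i=0,\dots,F\},\qquad\delta=\epsilon(2z)^{-j}.
\]
We claim that if $\Theta$ forces $T\ge1$ zeros, then for all sufficiently large $z$,
\begin{equation}\label{eq:force}
\Theta\cup\{z\}\text{ forces }T+1\text{ zeros},\qquad\Theta\cup C_j(z)\text{ forces }T+\lceil T/j\rceil\text{ zeros}.
\end{equation}
Take $z\ge2L$. Let $q\in\Pi_F$ satisfy $|q|\le\epsilon$ on the enlarged set, and let $\zeta_1,\dots,\zeta_c$ be its zeros with $z/2<|\zeta|\le4z$. For $t\in[z,2z]$, the factor $|1-t/\zeta|$ is at least $z/L-1$ if $|\zeta|\le L$, at least $1$ if $|\zeta|\le z/2$, and at least $1/2$ if $|\zeta|>4z$. Hence
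\[
|q(t)|\ge2^{-F}(z/L-1)^T\prod_{l=1}^c\frac{|t-\zeta_l|}{4z}.
\]
For large $z$, the condition $|q(z)|\le\epsilon$ excludes $c=0$, which proves the first claim. For the second, consider the $F+1$ disjoint open discs of radius $z\delta/(2F)$ about the cluster points. One of them contains no zero of $q$. At its centre,
\[
\epsilon\ge2^{-F}(z/L-1)^T\Big(\frac{\epsilon}{8F(2z)^j}\Big)^c .
\]
Once $z$ exceeds a threshold independent of $q$, this fails for every $c<T/j$. This proves \eqref{eq:force}, with $4z$ as the new value of $L$.

\smallskip
\emph{The extremal systems.} Start with the cluster $\{1\}$ and $z_1=1$. For $j=1,\dots,k-1$, add $\rho$ isolated points one after another, and then a cluster $C_j(z_{j+1})$. Take each new scale to be more than twice the largest point so far, and large enough for \eqref{eq:force}. By \eqref{eq:F}, the final set $\Theta$ forces $F$ zeros. So no polynomial in $\Pi_{F-1}$ is bounded by $\epsilon$ on $\Theta$.

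On the other hand, put $p(t)=\prod_{j=1}^k(1-t/z_j)$ and $\delta_j=\epsilon(2z_j)^{1-j}$. Then
\begin{equation}\label{eq:small}
|p(t)|\le(2z_j)^{j-1}\delta_j=\epsilon\qquad\text{if }|t/z_j-1|\le\delta_j,
\end{equation}
since the first $j-1$ factors have modulus at most $2z_j$ and the last $k-j$ at most one. This covers all cluster points.

For $\Sh$, take $\rho=r$ and $A=I$. Let $S$ be diagonal with spectrum $\Theta$, where cluster points have multiplicity $r+1$ and isolated points are simple. Truncation leaves every point of $\Theta$ in the spectrum, so $N(\Sh,\epsilon)\ge F_r(k)$. Every $J_i$ contains a cluster point, so $N^\star(\epsilon)\le k$ by \eqref{eq:small} and Lemma \ref{lem:spectra}.

For $\Sc$, take $\rho=1$. Give cluster points multiplicity $r+1$ and isolated points multiplicity $r$, and add the simple eigenvalues $z_j(1-\delta_j)$ for $2\le j\le k$. Each greedy block consists either of the copies of one cluster point, or of one added eigenvalue followed by the copies of an isolated point. The spectrum of $\Sc^{-1}S$ is therefore $\Theta$, and $N(\Sc,\epsilon)\ge F_1(k)$. Every $J_i$ contains a cluster point or an added eigenvalue, so again $N^\star(\epsilon)\le k$.

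Since $F_\rho$ is strictly increasing, \eqref{eq:price} forces $N^\star(\epsilon)=k$ and equality in both cases.
\end{proof}

\subsection{One Preconditioner for All Tolerances}

Passing from $\Sh$ to $\Sc$ removes the factor $r$ from the worst-case loss. The logarithm can be removed as well, by choosing eigenvalues at which the optimal polynomials take the values $\pm e_k$.

\begin{theorem}\label{thm:universal}
Let $A$ and $S$ be positive definite and $\alpha+\beta<n$. There is a single $P^\circ\in\Fc_{\alpha,\beta}$ such that
\[
N(P^\circ,\epsilon)\le8\,N(P,\epsilon)\qquad\text{for all }P\in\Fc_{\alpha,\beta}\text{ and all }0\le\epsilon\le\tfrac12 .
\]
\end{theorem}

\begin{proof}
Let $p_k$ and $e_k$ be as in Theorem \ref{thm:pcg}. Let $k_0\ge1$ be the least index with $e_{k_0}\le1/2$, and put
\[
k_j=2^jk_0,\qquad q_j=\frac{p_{k_j}^2-e_{k_j}^2}{1-e_{k_j}^2}\in\Pi_{2k_j}.
\]
Each window $W_i$ contains a point where $|p_{k_j}|\le e_{k_j}$. Since $W_i$ is connected, either it contains a zero of $q_j$, or $|p_{k_j}|<e_{k_j}$ on all of it. In the latter case,
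\begin{equation}\label{eq:dichotomy}
|q_j|\le\frac{e_{k_j}^2}{1-e_{k_j}^2}\le e_{k_j}\quad\text{on }W_i.
\end{equation}
The first alternative holds once $k_j\ge\nu$. In each $W_i$, select a zero of the first polynomial $q_j$ that has a zero there. Let $P^\circ$ realise this selection.

Fix $j$. The product $q_0\cdots q_j$ belongs to $\Pi_{4k_j}$. At each selected point it either vanishes, or all its factors satisfy \eqref{eq:dichotomy}. Hence $E_{4k_j}(P^\circ)\le e_{k_j}$.

Now let $k=N(P,\epsilon)$ with $\epsilon\le1/2$. Then $e_k\le\epsilon$, so $k\ge k_0$, and some $j$ satisfies $k\le k_j<2k$. Therefore $E_{8k}(P^\circ)\le e_{k_j}\le e_k\le\epsilon$.
\end{proof}

\section{Summary \& Outlook}\label{sec:summary}

We have extended the optimality theorem of Bock and Andersen from the full space to Krylov subspaces of every block size, and solved the corresponding design problem for the worst-case PCG error. When $B$ is singular and the best rank $r$ correction needs $k$ steps, truncation needs at most $F_r(k)=\Theta(rk\log k)$ steps and $\Sc$ at most $F_1(k)=\Theta(k\log k)$. Both bounds are attained. The preconditioner $P^\circ$ needs at most $8k$ steps for every tolerance up to $1/2$. We do not claim that the constant $8$ is best possible.

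These results describe what a correction of given rank can achieve in exact arithmetic. The constructions use an eigendecomposition of $G$, and rounding errors will split the multiple eigenvalues that they create, so we make no claim about running times in floating point arithmetic. It would be useful to know how much of the gain survives when each eigenvalue is replaced by a short interval, and whether comparable corrections can be built from a randomised sketch of $G$.

\begin{thebibliography}{99}\small

\bibitem{BA} A.~Bock and M.~S. Andersen, \emph{Preconditioner design via the Bregman divergence}, arXiv:2304.12162, 2023.

\bibitem{BA2} A.~Bock and M.~S. Andersen, \emph{A new matrix truncation method for improving approximate factorisation preconditioners}, arXiv:2312.06417, 2023.

\bibitem{BA3} A.~Bock and M.~S. Andersen, \emph{Connecting Kaporin's condition number and the Bregman log determinant divergence}, preprint, 2025.

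\bibitem{CarereLie} G.~Carere and H.~C. Lie, \emph{Optimal low-rank approximations for linear Gaussian inverse problems on Hilbert spaces, Part I: posterior covariance approximation}, arXiv:2503.24020, 2025.

\bibitem{CHLZ} T.~Chen, C.~Huber, E.~Lin and H.~Zaid, \emph{Preconditioning without a preconditioner using randomized block Krylov subspace methods}, arXiv:2501.18717, 2025.

\bibitem{DGMO} Y.~Diouane, S.~G\"urol, O.~Mouhtal and D.~Orban, \emph{A spectral preconditioner for the conjugate gradient method with iteration budget}, Les Cahiers du GERAD G-2026-19, 2026.

\bibitem{FNR} B.~Farkas, B.~Nagy and Sz.~Gy. R\'ev\'esz, \emph{A potential theoretic minimax problem on the torus}, arXiv:1512.09169.

\bibitem{Farrell} P.~E. Farrell, \emph{The number of distinct eigenvalues of a matrix after perturbation}, SIAM J. Matrix Anal. Appl., 37 (2016); arXiv:1508.07633.

\bibitem{Greenbaum} A.~Greenbaum, \emph{Comparison of splittings used with the conjugate gradient algorithm}, Numer. Math., 33 (1979).

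\bibitem{GV} C.~Greif and J.~M. Varah, \emph{Minimizing the condition number for small rank modifications}, SIAM J. Matrix Anal. Appl., 29 (2006).

\bibitem{GE} M.~Gu and S.~C. Eisenstat, \emph{A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem}, SIAM J. Matrix Anal. Appl., 15 (1994).

\bibitem{KSD} B.~Kulis, M.~A. Sustik and I.~S. Dhillon, \emph{Low-rank kernel learning with Bregman matrix divergences}, J. Mach. Learn. Res., 10 (2009).

\bibitem{OLeary} D.~P. O'Leary, \emph{The block conjugate gradient algorithm and related methods}, Linear Algebra Appl., 29 (1980).

\bibitem{Spantini} A.~Spantini, A.~Solonen, T.~Cui, J.~Martin, L.~Tenorio and Y.~Marzouk, \emph{Optimal low-rank approximations of Bayesian linear inverse problems}, SIAM J. Sci. Comput., 37 (2015).

\bibitem{Thompson} R.~C. Thompson, \emph{The behavior of eigenvalues and singular values under perturbations of restricted rank}, Linear Algebra Appl., 13 (1976).

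\bibitem{WZ} Y.~Wang and S.~Zheng, \emph{The converse of Weyl's eigenvalue inequality}, Adv. in Appl. Math., 109 (2019).

\end{thebibliography}
\end{document}
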